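\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{An Elementary Proof of the Convergence Rates\\ of Spectral Graphon Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a graph on $n$ vertices sampled from a graphon with $d$-dimensional latent labels and sparsity $\rho$, where $n\rho=\Omega(\log n)$. Xu (2017) proved that universal singular value thresholding (USVT) estimates the edge probabilities with mean-squared error $O((n\rho)^{-2\alpha/(2\alpha+d)})$ if the graphon has H\"older or Sobolev smoothness $\alpha$. That proof imports the Feige--Ofek bound on the norm of a sparse random matrix and an approximation theorem of Birman and Solomyak. We give a short proof that imports neither result, nor any substitute for them. It covers every $\alpha>0$, every $d$, and the whole sparsity range. It also gives Xu's oracle inequality and the rates for block models and analytic graphons. The key step is a half-page count of closed walks, which bounds the norm of the noise with Markov's inequality as the only tail estimate.
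\end{abstract}

\section{Introduction}

Link prediction and related tasks ask for the connection probabilities behind a network that has been observed only once. A standard setting for this problem is the graphon model. Let $(\calX,\mu)$ be a probability space and let $f:\calX\times\calX\to[0,1]$ be symmetric and measurable. Draw $n\ge2$ independent labels $x_1,\dots,x_n$ from $\mu$, and put
\[
M_{ij}=f(x_i,x_j)\quad(i\ne j),\qquad M_{ii}=0 .
\]
The data are a symmetric matrix $A$ with zero diagonal. Given the labels, its entries above the diagonal are independent Bernoulli variables with means $\rho M_{ij}$, where $\rho\in(0,1]$. An estimator $\hat M$ is judged by $\MSE(\hat M)=n^{-2}\,\E\|\hat M-M\|_F^2$.

Minimax rates for this problem were studied in~\cite{GLZ,KTV}, using least-squares estimators that search over partitions of the vertices. Chatterjee~\cite{Cha} proposed USVT, which needs only one eigendecomposition. The main theorem of Xu~\cite[Theorem 3]{Xu} bounds its error by $O((n\rho)^{-2\alpha/(2\alpha+d)})$ for $\alpha$-smooth graphons on $[0,1)^d$, provided that $n\rho=\Omega(\log n)$. The same paper obtains $\log^d(n\rho)/(n\rho)$ for analytic graphons and $k/(n\rho)$ for $k$ blocks; the last rate is also due to Klopp and Verzelen~\cite{KV}. Later, Luo and Gao~\cite{LG} gave low-degree evidence that efficient algorithms cannot reach the minimax rates, and Chen and Lei~\cite{CL} applied Xu's analysis to graphons with prescribed spectral decay.

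The deepest input to that analysis is the estimate
\begin{equation}\label{eq:noise}
\|A-\rho M\|=O(\sqrt{n\rho}),
\end{equation}
which is quoted in~\cite{Xu} without proof. The matrix Bernstein inequality loses a factor $\sqrt{\log n}$ here, and the classical encoding of closed walks~\cite{FK,Vu} needs $n\rho$ to be at least of order $\log^4 n$. Several arguments reach $\log n$. Feige and Ofek~\cite{FO} discretize the sphere and treat light and heavy pairs separately. Bandeira and van Handel~\cite{BvH} symmetrize, compare moments with those of a smaller Gaussian matrix, and then apply Slepian's lemma and Gaussian concentration; this is the shortest earlier proof that we know. Other routes are found in~\cite{Seg,LvHY,BBK}. In the Sobolev case, \cite{Xu} further quotes a theorem of Birman and Solomyak~\cite{BS}. One is led to ask:

\medskip
\emph{Do the rates of USVT have a short proof from first principles?}
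\medskip

We give such a proof. Its outline is Xu's: control the noise, compare USVT with a low-rank matrix, and obtain that matrix from piecewise polynomials in one argument of $f$. The simplification comes from three ingredients.

The first and main one is a direct proof of~\eqref{eq:noise}. We group the closed walks in the trace expansion by how often they visit each vertex. Within a group the edge multiplicities can be summed independently, and the count reduces to the inequality $e^t-t\le e^{t^2}$. This needs no net, symmetrization, comparison matrix, or concentration inequality. One step in the count, which bounds the number of paths by the reciprocal of their probability under a fitted Markov chain, comes from the method of types~\cite{DLS,Csi}. Related counts of walks on a given multigraph are used for the spectral radius of non-symmetric matrices in~\cite{BCCT,Han}. We have not seen the present derivation of~\eqref{eq:noise} elsewhere.

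The second is an orthogonal decomposition of the thresholding error into retained noise and discarded signal. It compares USVT directly with an arbitrary low-rank matrix. Weyl's inequality, best low-rank approximation, and the decay of the eigenvalues of $M$ then drop out of the proof of the rates.

The third is Bessel's inequality, which controls the diagonal of the low-rank matrix for all graphons at once. It replaces the separate diagonal estimates made in~\cite{Xu} for each smoothness class.

What remains is classical calculus, for which we claim no novelty. For H\"older and analytic graphons we use Taylor's theorem, as Xu does. For Sobolev graphons we match the means of derivatives, as in Verf\"urth's treatment~\cite{Ver} of the Bramble--Hilbert lemma; see~\cite{DS} for fractional orders. On a cube this takes only a few lines, which we include.

\paragraph*{Notation}
For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For a multi-index $\gamma$ we write $|\gamma|=\sum_j\gamma_j$ and $\gamma!=\prod_j\gamma_j!$, and $\partial^\gamma$ is the corresponding derivative. Logarithms are natural, and a factor with exponent zero equals one. The symbol $\lesssim$ hides a constant that depends only on the parameters $C,c,\delta$ of Theorem~\ref{thm:oracle}, on $d$, and on the smoothness parameters.

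\section{Main results}

Theorems~\ref{thm:oracle}--\ref{thm:analytic} give the error bounds of the theorems with the same numbers in the arXiv version of~\cite{Xu}. Theorem~\ref{thm:smooth} is the main one. Throughout, we assume that for some constant $C>0$,
\begin{equation}\label{eq:sparse}
n\rho\ge C\log n .
\end{equation}

Since $A$ is symmetric, USVT with threshold $\tau$ can be described as follows.
\begin{enumerate}
\item Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $A$ whose eigenvalues have absolute value at least $\tau$.
\item Obtain $\hat M$ from $A\Pi/\rho$ by clipping each entry to $[0,1]$ and setting the diagonal to zero.
\end{enumerate}

\begin{theorem}\label{thm:oracle}
Fix $c,\delta>0$, and set $\kappa=18\sqrt{1+(c+4)/C}$ and $\tau=(1+\delta)\kappa\sqrt{n\rho}$. Given the labels, with probability at least $1-n^{-c}$, every $N\in\mathbb{R}^{n\times n}$ satisfies
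\[
\frac1{n^2}\|\hat M-M\|_F^2\le 5(1+\delta)^2\kappa^2\,\frac{\rank N}{n\rho}+\frac{1+\delta^{-2}}{n^2}\,\|M-N\|_F^2 .
\]
\end{theorem}

Taking $N$ to be a spectral truncation of $M$ gives the high-probability bound of~\cite[Theorem 1]{Xu}. Its version in expectation follows because the left side never exceeds one.

From now on $\tau$ is as in Theorem~\ref{thm:oracle}, with $c\ge1$. For a finite-dimensional subspace $V$ of $L^2(\mu)$, define
\[
\varepsilon^2(V)=\int_\calX\min_{p\in V}\|f(\cdot,y)-p\|_{L^2(\mu)}^2\;\mu(\mathrm{d}y).
\]
Each rate below comes from a choice of $V$ in the next statement.

\begin{corollary}\label{cor:main}
If $r\ge1$ and $\dim V\le r$, then $\displaystyle\MSE(\hat M)\lesssim\frac r{n\rho}+\varepsilon^2(V)$.
\end{corollary}

\begin{proof}
Take an orthonormal basis $(\phi_a)$ of $V$, and put
\[
b_a(y)=\int f(x,y)\phi_a(x)\,\mu(\mathrm{d}x),\qquad N_{ij}=\sum_a\phi_a(x_i)b_a(x_j).
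\]
Then $\rank N\le r$, and $\E(M_{ij}-N_{ij})^2=\varepsilon^2(V)$ for $i\ne j$ by independence of the labels. Bessel's inequality gives $\sum_ab_a(y)^2\le1$ for every $y$. By Cauchy--Schwarz, $\E N_{ii}^2\le\E\sum_a\phi_a(x_i)^2\le r$. Hence $n^{-2}\,\E\|M-N\|_F^2\le\varepsilon^2(V)+r/n$. Now take expectations in Theorem~\ref{thm:oracle}. The exceptional event contributes at most $1/n$, and $1/n\le r/n\le r/(n\rho)$.
\end{proof}

\subsection{Stochastic block model}

\begin{theorem}\label{thm:sbm}
If $\calX$ has $k$ elements, then $\MSE(\hat M)\lesssim\min\{k/(n\rho),1\}$.
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:main} with $V=L^2(\mu)$, and recall that $\MSE(\hat M)\le1$.
\end{proof}

\subsection{Smooth graphon}

Let $\calX=[0,1)^d$ and $\alpha,L>0$, and let $\ell=\lceil\alpha\rceil-1$. For a cube $Q\subset\calX$, the Sobolev seminorm of $g$ on $Q$ is given by
\[
[g]_Q^2=
\begin{cases}
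\displaystyle\sum_{|\gamma|=\alpha}\int_Q(\partial^\gamma g)^2, & \alpha\text{ an integer},\\[3ex]
\displaystyle\sum_{|\gamma|=\ell}\int_Q\int_Q\frac{(\partial^\gamma g(x)-\partial^\gamma g(x'))^2}{\|x-x'\|_2^{2(\alpha-\ell)+d}}\diff x\diff x', & \text{otherwise}.
\end{cases}
\]
Here derivatives may be weak ones, as usual for the Sobolev space $W^{\alpha,2}$. The two smoothness assumptions of~\cite{Xu} are as follows.

\begin{condition}[H\"older]\label{cond:H}
The measure $\mu$ is arbitrary. For each $y$, the function $g=f(\cdot,y)$ is of class $C^\ell$ and satisfies
\[
\sum_{|\gamma|=\ell}\frac1{\gamma!}\,|\partial^\gamma g(x)-\partial^\gamma g(x')|\le L\|x-x'\|_\infty^{\alpha-\ell}\qquad(x,x'\in\calX).
\]
\end{condition}

\begin{condition}[Sobolev]\label{cond:S}
The measure $\mu$ is Lebesgue measure, each $f(\cdot,y)$ lies in $W^{\alpha,2}$, and $\int_\calX[f(\cdot,y)]_\calX^2\diff y\le L^2$.
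\end{condition}

Cut $\calX$ into $k^d$ half-open cubes of side $1/k$. Let $V_{k,\ell}$ consist of the functions that agree with a polynomial of degree at most $\ell$ on each cube. Its dimension is at most $k^d(\ell+1)^d$.

\begin{proposition}\label{prop:approx}
Under either condition, $\varepsilon^2(V_{k,\ell})\lesssim k^{-2\alpha}$ for all $k\ge1$.
\end{proposition}

\begin{theorem}\label{thm:smooth}
Under \eqref{eq:sparse} and either Condition~\ref{cond:H} or Condition~\ref{cond:S},
\[
\MSE(\hat M)\lesssim(n\rho)^{-\frac{2\alpha}{2\alpha+d}} .
\]
\end{theorem}

\begin{proof}
We may assume $n\rho\ge1$, since $\MSE(\hat M)\le1$. Corollary~\ref{cor:main} and Proposition~\ref{prop:approx} give $\MSE(\hat M)\lesssim k^d/(n\rho)+k^{-2\alpha}$. Take $k=\lceil(n\rho)^{1/(2\alpha+d)}\rceil$.
\end{proof}

For analytic graphons one keeps the cubes fixed and raises the degree.

\begin{theorem}\label{thm:analytic}
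Let $\mu$ be arbitrary and $n\rho\ge2$. Suppose that for some $a,b>0$ we have $|\partial_x^\gamma f(x,y)|\le b\,a^{|\gamma|}\gamma!$ for all $\gamma,x,y$. Then $\MSE(\hat M)\lesssim\log^d(n\rho)/(n\rho)$.
\end{theorem}

\subsection{Connections to integral operators}

Let $\calT$ be the integral operator on $L^2(\mu)$ with kernel $f$. List its eigenvalues as $|\lambda_1|\ge|\lambda_2|\ge\cdots$, so that $\sum_a\lambda_a^2=\|f\|_{L^2(\mu\otimes\mu)}^2$. If $V$ is spanned by the first $r$ orthonormal eigenfunctions, then $b_a=\lambda_a\phi_a$ in the proof of Corollary~\ref{cor:main}, and $\varepsilon^2(V)=\sum_{a>r}\lambda_a^2$. Every graphon therefore satisfies
\begin{equation}\label{eq:operator}
\MSE(\hat M)\lesssim\inf_{r\ge1}\Big\{\frac r{n\rho}+\sum_{a>r}\lambda_a^2\Big\}.
\end{equation}
The corresponding bound from~\cite[Theorem 5]{Xu} has a further term involving fourth moments of the eigenfunctions. If $|\lambda_a|=O(a^{-\beta})$ with $\beta>1/2$, then \eqref{eq:operator} gives the rate $(n\rho)^{-(2\beta-1)/(2\beta)}$. For $\rho=1$ this is the rate of~\cite[Theorem 4]{CL}, without the assumption made there on the diagonal of the eigenfunction expansion.

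\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:oracle}}

We use one deterministic lemma and one moment bound. Inequalities like the first appear in~\cite{KLT,Klo,SBGW,Xu}, with other proofs.

\begin{lemma}\label{lem:svt}
Let $A,B$ be symmetric $n\times n$ matrices with $\|A-B\|\le w$, where $w>0$. Define $\Pi$ from $A$ as above, with $\tau=(1+\delta)w$. Then for every $n\times n$ matrix $N$ of rank $r$,
\[
\|A\Pi-B\|_F^2\le5\tau^2r+(1+\delta^{-2})\|B-N\|_F^2 .
\]
\end{lemma}

\begin{proof}
Write $\eta=\|B-N\|_F$. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
\|A\Pi-B\|_F^2=\|(A-B)\Pi\|_F^2+\|B(I-\Pi)\|_F^2 .
\end{equation}
The space $\operatorname{range}\Pi\cap\ker N$ has dimension at least $\rank\Pi-r$. Each unit vector $u$ in it satisfies $\|(B-N)u\|_2=\|Bu\|_2\ge\tau-w=\delta w$. Summing squares over an orthonormal basis gives
\begin{equation}\label{eq:rank}
\rank\Pi\le r+\eta^2/(\delta w)^2 .
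\end{equation}
So the first term of \eqref{eq:pyth} is at most $w^2\rank\Pi\le\tau^2r+\eta^2/\delta^2$.

For the second term, let $R$ be the orthogonal projection onto $\ker N$. Then $I-R$ has rank $r$, and $\|RB\|_F=\|BR\|_F=\|(B-N)R\|_F\le\eta$. Since $\|B(I-\Pi)\|\le\tau+w\le2\tau$,
\[
\|B(I-\Pi)\|_F^2=\|(I-R)B(I-\Pi)\|_F^2+\|RB(I-\Pi)\|_F^2\le4\tau^2r+\eta^2 .\qedhere
\]
\end{proof}

The second lemma takes the place of the Feige--Ofek theorem.

\begin{lemma}\label{lem:walks}
Let $W$ be a symmetric $n\times n$ matrix with zero diagonal. Suppose that its entries above the diagonal are independent and centered, with $|W_{ij}|\le1$ and $\E W_{ij}^2\le\rho\le1$. Then for every even $q\ge2$,
\[
\E\tr W^q\le n\,e^{n\rho}\,(16eq)^{q/2}.
\]
\end{lemma}

\begin{proof}
Fix a vertex $s$, and expand $\E(W^q)_{ss}$ as a sum over the walks of length $q$ from $s$ to $s$ in the complete graph. For such a walk, let $\nu_i$ count the departures from $i$, and let $m_{ij}=m_{ji}$ count the crossings of $\{i,j\}$ in either direction. Thus
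\[
\sum_i\nu_i=\sum_{i<j}m_{ij}=q,\qquad\sum_jm_{ij}=2\nu_i .
\]
Call the walk \emph{admissible} if no $m_{ij}$ equals $1$. Other walks contribute zero. A walk that visits $v$ vertices besides $s$ uses at least $v$ distinct edges. If it is admissible, it contributes at most $\rho^v$, because $\E|W_{ij}|^p\le\rho$ for $p\ge2$.

We claim that \emph{at most $(4eq)^{q/2}$ admissible walks share a given vector $\nu$.} First fix $m$ as well. On the visited vertices, run the Markov chain that starts at $s$ and moves from $i$ to $j$ with probability $m_{ij}/(2\nu_i)$. Its first $q$ steps follow any given walk with these counts with the same probability,
\[
\frac{\prod_{i<j}m_{ij}^{m_{ij}}}{\prod_i(2\nu_i)^{\nu_i}}=\prod_{i<j}\Big(\frac{m_{ij}}{2\sqrt{\nu_i\nu_j}}\Big)^{m_{ij}} .
\]
The number of such walks is at most the reciprocal of this probability. With $t_{ij}=\sqrt{\nu_i\nu_j/q}$, and since $m_{ij}^{m_{ij}}\ge m_{ij}!$, it is therefore at most
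\[
(4q)^{q/2}\prod_{i<j}\frac{t_{ij}^{m_{ij}}}{m_{ij}!}.
\]
Keeping $\nu$ fixed, sum this bound over each $m_{ij}\in\{0,2,3,\dots\}$ independently, ignoring all other constraints. The result is
\[
(4q)^{q/2}\prod_{i<j}\big(e^{t_{ij}}-t_{ij}\big)\le(4q)^{q/2}\exp\Big(\sum_{i<j}\frac{\nu_i\nu_j}q\Big)\le(4eq)^{q/2},
\]
as claimed. We used $e^t-t\le e^{t^2}$, which is clear for $t\ge1$ and follows from $e^t\le1+t+t^2$ for $0\le t\le1$.

It remains to sum over $\nu$. There are $\binom{n-1}v$ choices for the $v$ visited vertices other than $s$. There are then $\binom{q-1}v\le2^q$ ways to split $q$ into $v+1$ positive counts. Hence
\[
\E(W^q)_{ss}\le(4eq)^{q/2}\,2^q\sum_v\binom{n-1}v\rho^v\le(16eq)^{q/2}e^{n\rho}.
\]
Summing over $s$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Condition on the labels, so that Lemma~\ref{lem:walks} applies to $W=A-\rho M$. Let $q$ be the least even integer with $q\ge n\rho+(c+1)\log n$. Since $\|W\|^q\le\tr W^q$ and $16e^3<18^2$, Markov's inequality gives
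\[
\mathbb{P}\{\|W\|>18\sqrt q\}\le n\,e^{n\rho-q}\le n^{-c}.
\]
As $2\le3\log n$, we have $q\le n\rho+(c+4)\log n$, so $18\sqrt q\le\kappa\sqrt{n\rho}$ by~\eqref{eq:sparse}. Outside the exceptional event, apply Lemma~\ref{lem:svt} with $B=\rho M$, with $w=\kappa\sqrt{n\rho}$, and with $\rho N$ in place of $N$. Dividing by $n^2\rho^2$ gives the stated bound for $A\Pi/\rho$. Clipping and zeroing the diagonal move no entry further from $M$.
\end{proof}

\begin{remark}
Our $\kappa$ is not sharp. Since Lemma~\ref{lem:svt} is deterministic, any other valid bound on $\|W\|$ can be used in its place, including those quoted in~\cite{Xu} for denser graphs. The rates also hold for soft thresholding. Indeed, that variant changes $A\Pi$ by a matrix of squared Frobenius norm $\tau^2\rank\Pi$, which \eqref{eq:rank} controls.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:approx}}

Fix $y$, write $g=f(\cdot,y)$, and let $Q$ be one of the cubes, of side $h=1/k$.

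Under Condition~\ref{cond:H}, let $p$ be the Taylor polynomial of $g$ of degree $\ell$ at the center $z$ of $Q$. For each $x\in Q$, Taylor's theorem provides $\xi\in Q$ (with $\xi=x$ if $\ell=0$) such that
\[
|g(x)-p(x)|=\Big|\sum_{|\gamma|=\ell}\frac{(x-z)^\gamma}{\gamma!}\big(\partial^\gamma g(\xi)-\partial^\gamma g(z)\big)\Big|\le Lh^\alpha .
\]
This bound is uniform, so $\varepsilon^2(V_{k,\ell})\le L^2h^{2\alpha}$ for every $\mu$.

Under Condition~\ref{cond:S}, we start from the variance identity. If $u$ has mean $\bar u$ on $Q$, then
\begin{equation}\label{eq:var}
D(u):=\int_Q(u-\bar u)^2=\frac1{2h^d}\int_Q\int_Q\big(u(x)-u(x')\big)^2\diff x\diff x' .
\end{equation}
Write $Q=I_1\times\dots\times I_d$ and pass from $x$ to $x'$ one coordinate at a time. For smooth $u$, Cauchy--Schwarz gives
\[
\big(u(x)-u(x')\big)^2\le dh\sum_{j=1}^d\int_{I_j}(\partial_ju)^2(x_1',\dots,x_{j-1}',t,x_{j+1},\dots,x_d)\diff t .
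\]
Integrating over $x,x'$ turns the $j$th integral into $h^{d+1}\int_Q(\partial_ju)^2$. We obtain the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
D(u)\le dh^2\sum_{j=1}^d\int_Q(\partial_ju)^2,
\end{equation}
which extends to $u\in W^{1,2}(Q)$ by density of smooth functions.

Choose a polynomial $p$ of degree at most $\ell$ such that $\partial^\gamma(g-p)$ has mean zero on $Q$ whenever $|\gamma|\le\ell$. This is a triangular system: the equation for $\gamma$ determines the coefficient of $x^\gamma$ from the coefficients of higher degree. Apply \eqref{eq:poincare} successively to the derivatives of $g-p$ of orders $0,\dots,\ell-1$. Since $\partial^\gamma p$ is constant for $|\gamma|=\ell$, this yields
\[
\int_Q(g-p)^2\lesssim h^{2\ell}\sum_{|\gamma|=\ell}D(\partial^\gamma g)\lesssim h^{2\alpha}[g]_Q^2 .
\]
For integer $\alpha=\ell+1$, the last step is \eqref{eq:poincare} once more. Otherwise it follows from \eqref{eq:var}, because $\|x-x'\|_2\le\sqrt d\,h$ on $Q$. Finally, $\sum_Q[g]_Q^2\le[g]_\calX^2$. Summing over the cubes and integrating over $y$ gives $\varepsilon^2(V_{k,\ell})\lesssim L^2h^{2\alpha}$. \qed

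\subsection{Proof of Theorem~\ref{thm:analytic}}

Let $k=\lceil ead\rceil$ and $m\ge1$. On each cube, replace $f(\cdot,y)$ by its Taylor polynomial of degree $m-1$ at the center. There are at most $d^m$ multi-indices of order $m$, so the error is everywhere at most $b(ad/k)^m\le be^{-m}$. Corollary~\ref{cor:main} with $V=V_{k,m-1}$ gives
\[
\MSE(\hat M)\lesssim\frac{(km)^d}{n\rho}+b^2e^{-2m}.
\]
Take $m=\lceil\log(n\rho)\rceil$. \qed

\section{Conclusions and future work}

Xu's rates for USVT follow from a count of closed walks, an orthogonal decomposition, and calculus on a cube. The count is short because a loss of $e^{O(q)}$ in the $q$th moment costs only a constant factor in the threshold. For the same reason it misses the sharp constant $2$ in the norm of the noise. It would be interesting to recover that constant when $n\rho/\log n\to\infty$ by keeping some of the constraints that Lemma~\ref{lem:walks} discards.

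\end{document}
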